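\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\QQ{\mathbb Q}
\def\CN{\mathcal{CN}}
\def\V{\mathcal V}
\def\Ev{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Degrees of Freedom of Layered Fast-Fading Relay Networks\\ with Local Channel Knowledge, at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a Gaussian network in which $K$ single-antenna sources reach a $K$-antenna destination in $D$ hops, through layers of $K$ single-antenna relays. Kolte and \"Ozg\"ur showed that under i.i.d.\ Rayleigh fading its sum-capacity is within $K\log D+K$ of the cutset bound, provided that the destination is given every channel coefficient in the network.

We determine the exact sum degrees of freedom, for all $K$ and $D$, when every node, including the destination, knows only the coefficients of its own incoming links. The answer is given by an explicit recursion. It is the same for every stationary ergodic fading process with finite variance and finite differential entropy rate, a class that excludes block fading. It is at most $K^{2^{1-D}}$, with equality whenever this number is an integer, and it equals $2^D/(2^D-1)$ for $K=2$. The cutset bound still has $K$ degrees of freedom, but the true number tends to one exponentially fast in the depth.
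\end{abstract}

\section{Introduction}

Suppose that a message crosses a line of fading links, and that each receiver knows the coefficient of the link that enters it. Every relay can decode. Having done so, it discards two things: its noise and its channel coefficients. Neither is passed on, and the capacity does not depend on the length of the line.

With several relays per layer, a relay hears a mixture of streams that it cannot decode, and it may have to pass on both. The noise has received most of the attention. Quantize-map-and-forward \cite{ADT} and noisy network coding \cite{LKEC} come within a gap of the cutset bound that is linear in the number of nodes. For a Rayleigh fading network of width $K$ and depth $D$, Kolte and \"Ozg\"ur \cite{KO} reduced the gap to $K\log D+K$ by quantizing more coarsely (see also \cite{KOE}). Their relays need no channel state information (CSI), but their destination is handed the coefficients of all $DK^2$ links at every instant. Computation alignment \cite{NNW} makes the gap independent of $D$ by giving these coefficients to every node. In all these results the network has $K$ degrees of freedom, that is, its sum-capacity at power $P$ grows as $K\log P$, whatever its depth.

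A channel coefficient is measured at the receiving end of its link. If it is needed elsewhere, the network has to carry it. This paper starts from the observation that carrying coefficients across a hop creates new coefficients to be carried, so that channel state accumulates much faster than noise. We keep the network of \cite{KO} and give each node exact knowledge of its own incoming links and of no others. We find the degrees of freedom $d(K,D)$ for all $K$ and $D$, with no restriction on the codes. For example,
\[
\begin{array}{c|ccccccc}
D&1&2&3&4&5&6&7\\ \hline
d(2,D)&2&4/3&8/7&16/15&32/31&64/63&128/127\\
d(256,D)&256&16&4&2&4/3&8/7&16/15
\end{array}
\]
In general $d(K,D)\le K^{2^{1-D}}$. After $1+\log_2\log_2K$ hops at most two degrees of freedom remain, and a single path already provides one. In a deep network, therefore, almost all of the gain over routing in \cite{KO} rests on the side information at the destination. The result holds for all stationary ergodic fading with finite variance and finite differential entropy rate.

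The closest earlier work concerns a single layer of relays that know their own channels and are wired to a processor that does not \cite{CSTVY,XWCS,Song}. The relays there are oblivious of the codebooks, and the computable upper bounds reveal the channels to the processor, so they do not see the loss studied here. Song et al.\ \cite{Song} let each relay compress its signal together with its channel, and our basic forwarding step is an analog version of this. Depth brings a difficulty that one layer does not have: later relays can use channel state and then drop it. Repeating the one-layer strategy is in general suboptimal (Section~\ref{sec:two}), and a converse must allow for every way in which later layers might recombine what earlier layers sent.

The cutset bound is known to be loose by a bounded amount for fixed gains \cite{WO}. A collapse of degrees of freedom was proved by Davoodi and Jafar \cite{DJ} for broadcast channels with imprecise transmitter CSI, where the messages go to separate receivers. Our proofs borrow three ideas. The scheme updates coefficient headers as in practical network coding \cite{CWJ}, with the affine normalization of \cite{GG}. The converse conditions on correct decoding, as in \cite{TW}. Its central estimate is an $L^2$ bound for random projections, in the spirit of Falconer \cite{Fal}.

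\section{Model and Preliminaries}\label{sec:model}

\subsection{Model}
The layers are $\V_0,\dots,\V_D$. Layer $\V_0$ consists of $K$ sources with independent uniform messages. Each of $\V_1,\dots,\V_{D-1}$ consists of $K$ full-duplex relays. All these nodes have one antenna and average power at most $P$. Layer $\V_D$ consists of the $K$ antennas of the destination. For $0\le i\le D-1$,
\[
Y_{i+1}[t]=G_i[t]X_i[t]+Z_{i+1}[t],
\]
where $G_i[t]\in\mathbb C^{K\times K}$ and the noise entries are i.i.d.\ $\CN(0,1)$. The messages, the noise and the fading are independent, and there is no feedback.

Channel knowledge is \emph{local}: node $k$ of $\V_{i+1}$ observes the $k$th entry of $Y_{i+1}[t]$ and the $k$th row of $G_i[t]$. A relay may transmit any function of its past observations. The destination decodes from $Y_D$ and $G_{D-1}$. We write $C_{sum}(P)$ for the supremum of the sum-rates achievable with vanishing error probability.

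The process $G[t]=(G_0[t],\dots,G_{D-1}[t])$ is assumed to be \emph{regular}, in the sense of \cite{LM}. This means that it is stationary and ergodic, that $\EE\|G[1]\|^2<\infty$, and that
\[
\lim_{n\to\infty}\tfrac1n\,h(G[1],\dots,G[n])>-\infty .
\]
Examples are the i.i.d.\ Rayleigh fading of \cite{KO}, and independent Gauss--Markov links with any correlation coefficient of modulus below one. Under i.i.d.\ Rayleigh fading the cutset bound is the same as in \cite{KO}, namely $K\log P+O(1)$, because every link across a cut is known at its receiving end.

\subsection{Preliminaries}
Logarithms are natural. For $r,E\ge1$ define
\begin{equation}\label{eq:psi}
f(E)=\max_{m=2,3,\dots}\big[(2m+1)E-m(m+1)\big],\qquad
\Psi_r(E)=\max\{r+2(E-1),\ 4(E-1),\ f(E)\}.
\end{equation}
On $[2,\infty)$ the function $f$ interpolates the integer squares linearly, so $f(E)\ge E^2$ there. On $[1,2]$ it equals $5E-6$. It follows that for $E\ge r$,
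\begin{equation}\label{eq:cases}
\Psi_r(E)=\begin{cases}\max\{r+2(E-1),\,4(E-1)\},&E\le2,\\ f(E),&E\ge 2.\end{cases}
\end{equation}
Here $r$ stands for the message rate and $E$ for the load of a layer, that is, the rate of data and channel state that it must transmit. Both are in units of $\log P$. The load of the next layer will turn out to be $\Psi_r(E)$.

The function $\Psi_r$ is strictly increasing and satisfies $\Psi_r(E)\ge E$. Let $\Psi_r^i$ be its $i$-fold iterate. The map $r\mapsto\Psi_r^{D-1}(r)$ is a continuous increasing bijection of $[1,\infty)$. We define $d(K,D)$ as the unique $r\ge1$ with
\begin{equation}\label{eq:d}
\Psi_r^{D-1}(r)=K .
\end{equation}

\section{Two Relays per Layer}\label{sec:two}

The mechanism is easiest to see for $K=2$, ignoring the noise. In a \emph{single} slot one node transmits, and both receivers learn its symbol. In a \emph{double} slot the two nodes transmit $x_0$ and $x_1$. Receiver $l\in\{0,1\}$ divides by its first coefficient and holds an equation
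\[
(\lambda_l,y_l),\qquad y_l=x_0+\lambda_lx_1 .
\]
Nobody else knows $\lambda_l$, so two symbols have become four. A load $E\in[1,2]$ needs a fraction $E-1$ of double slots. If all symbols are simply forwarded, the next load is $3E-2$. The last hop can carry a load of $2$, so plain forwarding achieves $1+3^{1-D}$ degrees of freedom.

The relays can do better. Suppose that they send $\lambda_0,\lambda_1$ in two single slots and $y_0,y_1$ in one double slot. A receiver whose coefficients in the double slot are $g_0,g_1$ computes
\begin{equation}\label{eq:refresh}
\lambda'=\frac{g_0\lambda_0+g_1\lambda_1}{g_0+g_1},\qquad y'=\frac{g_0y_0+g_1y_1}{g_0+g_1}=x_0+\lambda'x_1 .
\end{equation}
This is an equation in the original unknowns, so $\lambda_0$ and $\lambda_1$ can be dropped, and four symbols remain four. We call this step a \emph{refresh}.

For instance, let $D=3$ and use seven slots per hop. The sources send eight symbols in six single slots and one double slot. The first relay layer then holds six plain symbols and one pair of equations. It refreshes the pair in three slots, and sends the plain symbols in two single and two double slots. The second relay layer holds $4+2+8=14$ symbols, which fit exactly into the last hop. The rate is $8/7$, whereas plain forwarding gives $10/9$.

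\section{Layered Networks of Any Width and Depth}\label{sec:main}

Forwarding and refreshing, in the right proportions, are optimal.

\begin{theorem}\label{thm:main}
For all $K,D\ge1$ and every regular fading process, the network of Section~\ref{sec:model} with local channel knowledge satisfies
\[
\lim_{P\to\infty}\frac{C_{sum}(P)}{\log P}=d(K,D),
\]
where $d(K,D)$ is defined by \eqref{eq:psi} and \eqref{eq:d}. In particular $d(2,D)=2^D/(2^D-1)$. Moreover, $1\le d(K,D)\le K^{2^{1-D}}$, and the upper bound is attained whenever it is an integer.
\end{theorem}

The converse is proved in Section~\ref{sec:upper} and the scheme is given in Section~\ref{sec:ach}. Section~\ref{sec:proof} combines them.

\subsection{Upper bound}\label{sec:upper}

Suppose that $\limsup_{P\to\infty} C_{sum}(P)/\log P>r>1$. Our aim is to show that $\Psi_r^{D-1}(r)\le K$. We allow each relay to apply an arbitrary measurable function to its whole received block.

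\paragraph*{Reductions.}
Take a sequence of codes that witnesses the assumption, with powers $P'\to\infty$, blocklengths $n$, and error probabilities tending to zero. Let $P=4^L$ be the least power of four above $P'\log P'$. Make every node send zero whenever the energy of its block would exceed $nP$. By Markov's inequality the error probability still tends to zero. We fix any private randomness at its best value. The block $X$ sent by any layer now satisfies $\|X\|^2\le KnP$ surely. Put
\[
N=n\log P .
\]
The tuple $M$ of all messages is uniform on at least $e^{rN}$ values. All asymptotics below are along this sequence, with $K$ and $D$ fixed. In particular $O(n)=o(N)$. The letter $C$ denotes constants.

By regularity, the divergence of the law of $(G[1],\dots,G[n])$ from the i.i.d.\ $\CN(0,1)$ law is $O(n)$. By data processing, this divergence is at least $p\log(1/p')-\log2$, where $p$ and $p'$ are the probabilities of correct decoding under the two laws. Hence $p'\ge e^{-O(n)}$. \emph{From now on the fading is i.i.d.\ Rayleigh, and we use only that decoding is correct with probability $e^{-o(N)}$.} We denote the resulting law by $\PP$.

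\paragraph*{The induction.}
Let $X_{i,k}\in\mathbb C^n$ be the block sent by node $k$ of $\V_i$. We call layer $i$ \emph{$E$-describable} if there are maps $\phi_1,\dots,\phi_K$ with countable ranges, a set $\mathcal W$ and a decoder $\psi$ such that $W=(\phi_k(X_{i,k}))_{k=1}^K$ satisfies
\[
\log|\mathcal W|\le EN+o(N),\qquad \PP\big(W\in\mathcal W,\ \psi(W)=M\big)\ge e^{-o(N)} .
\]
It matters that each $\phi_k$ sees only one node. The next lemma moves such a description one hop towards the sources.

\begin{lemma}\label{lem:step}
Let $0\le i\le D-2$. If layer $i+1$ is $E'$-describable, then along a subsequence layer $i$ is $E$-describable for some $E\ge1$ with $\Psi_r(E)\le E'$.
\end{lemma}

To prove it, we add as much noise at the relays of layer $i+1$ as the description tolerates. The resulting noise levels tell us at what resolution each relay makes use of the signal of layer $i$. We show that a relay must reveal channel state in order to use that resolution, and we describe layer $i$ by quantizing at the same resolution. Three auxiliary lemmas are needed.

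\paragraph*{Patterns.}
Fix a layer and let $X=(X[1],\dots,X[n])$ be its block. A \emph{pattern} is a vector $a\in\{0,\dots,L\}^n$, and its size is $|a|=\frac1{nL}\sum_ta_t\in[0,1]$. Let $X^a$ record, for each $t$, the cube of the grid $2^{-a_t}\sqrt P\,\mathbb Z^{2K}$ that contains $X[t]\in\mathbb R^{2K}$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The grids are nested. Therefore $(X^a,X^{a'})$ is equivalent to $X^{a\vee a'}$, and $X^{a\wedge a'}$ is a function of each of $X^a$ and $X^{a'}$.

For the zero pattern, $X^0$ is an integer point in a ball of radius $C\sqrt n$ in $\mathbb R^{2Kn}$, so it takes at most $C^n$ values. Consequently, for every set $A$ of slots,
\begin{equation}\label{eq:count}
\text{the restriction of $X^a$ to $A$ takes at most } C^n\prod_{t\in A}4^{Ka_t}\text{ values.}
\end{equation}

\begin{lemma}\label{lem:convert}
Let $\QQ\le e^{o(N)}\PP$ be a law for $(M,X)$, and let $E\ge1$. If under $\QQ$ we have $H(X^a)\le EN+o(N)$ and $H(M|X^a)=o(N)$, then the layer is $E$-describable.
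\end{lemma}

\begin{proof}
The variable $W=X^a$ is computed node by node. Choose $\gamma\to0$ with $\gamma\ge1/N$, $H(W)\le(E+\gamma)N$ and $H(M|W)\le\gamma^3N$. Let $\mathcal W=\{w:\QQ(w)\ge e^{-(E+2\gamma)N}\}$, and let $\psi$ be the maximum a posteriori decoder under $\QQ$. By Markov's inequality, $W\in\mathcal W$ has probability at least $\gamma/(E+2\gamma)$, and $\QQ(M|W)<e^{-\gamma N}$ has probability at most $\gamma^2$. Thus
\[
\QQ\big(W\in\mathcal W,\ \psi(W)=M\big)\ge\Big(\frac{\gamma}{E+2\gamma}-\gamma^2\Big)e^{-\gamma N}=e^{-o(N)},
\]
and the same follows for $\PP$.
\end{proof}

\paragraph*{Adding noise.}
For $v\in[1,\infty)^{K\times n}$, define a law $\PP_v$ as follows. The pair $(M,X)$ keeps its law. Receiver $k$ of the next layer observes
\[
R_k=(g_k[t],y_k[t])_{t\le n},\qquad y_k[t]=g_k[t]X[t]+z_k[t],
\]
where the rows $g_k[t]\sim\CN(0,I)$ and the noises $z_k[t]\sim\CN(0,v_{k,t})$ are independent of each other and of $(M,X)$. The actual hop is $v\equiv1$. Receiver $k$ is assigned the pattern $s_k$ given by
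\[
s_{k,t}=\big\lfloor\log_4\big(P/\min(v_{k,t},P)\big)\big\rfloor .
\]
Let $\mu_k$ be the product, over $t$, of the law of $g_k[t]$ and the measure $dy/(\pi v_{k,t})$. Densities $p$ and differential entropies $h$ of $R_k$ are taken with respect to $\mu_k$. The densities always refer to $\PP_v$. A subscript $-k$ means all indices other than $k$.

\begin{lemma}\label{lem:basic}
Let $\Ev$ be an event with $\Delta:=-\log\PP_v(\Ev)=o(N)$, and compute all entropies under $\QQ=\PP_v(\,\cdot\,|\Ev)$. Let $S$ be any function of $(M,X,R_{-k})$. Then, uniformly in the pattern $a$,
\begin{align}
0\le-\EE_\QQ\log p(R_k|S)&\le h(R_k|S)+\Delta,\label{eq:low}\\
h(R_k|X^a)&\le N(|s_k\vee a|-|a|)+o(N),\label{eq:up}\\
I(M,X,R_{-k};R_k|X^a)&\le N(|s_k\vee a|-|a|)+o(N).\label{eq:info}
\end{align}
If $M$ is a function of $(R_1,\dots,R_K)$ on $\Ev$, and $a\ge s_k$ for all $k$, then $H(M|X^a)=o(N)$.
\end{lemma}

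\begin{proof}
Under $\PP_v$, the density of $R_k$ given $(M,X,R_{-k})$ is $\exp(-\sum_t|z_k[t]|^2/v_{k,t})\le1$. Hence $p(R_k|S)\le1$. The difference between $-\EE_\QQ\log p(R_k|S)$ and $h(R_k|S)$ is a conditional divergence, which is at most $D(\QQ\|\PP_v)=\Delta$. This proves \eqref{eq:low}.

Let $\hat x_t$ be the corner of the cube that $X^a$ specifies in slot $t$, and let $\bar v_t=\max(v_{k,t},4^{-a_t}P)$. Bound the entropy by the cross entropy with the law in which $g_k[t]\sim\CN(0,I)$ and $y_k[t]\sim\CN(g_k[t]\hat x_t,\bar v_t)$. This gives
\[
h(R_k|X^a)\le\sum_t\log\frac{\bar v_t}{v_{k,t}}+\EE_\QQ\Sigma,\qquad \Sigma=\sum_t\frac{|y_k[t]-g_k[t]\hat x_t|^2}{\bar v_t}.
\]
The $t$th logarithm is at most $((s_{k,t}-a_t)^++1)\log4$. Under $\PP_v$ and given $X$, the terms of $\Sigma$ are independent exponential variables with means at most $1+2K$. So $\EE_{\PP_v}e^{\Sigma/(2+4K)}\le2^n$, and Jensen's inequality gives $\EE_\QQ\Sigma\le(2+4K)(n\log2+\Delta)=o(N)$. This proves \eqref{eq:up}.

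Inequality \eqref{eq:info} follows from \eqref{eq:up} and from \eqref{eq:low} with $S=(M,X,R_{-k})$. For the last statement, apply \eqref{eq:info} to each term of $H(M|X^a)=\sum_kI(M;R_k|X^a,R_1,\dots,R_{k-1})$.
\end{proof}

Now assume the hypothesis of Lemma~\ref{lem:step}, and let $X$ be the block of layer $i$. Each component $W_k$ of the description of layer $i+1$ is a function of $R_k$. Put $\hat M=\psi(W)$ if $W\in\mathcal W$, and let $\hat M$ be an erasure otherwise. Let $\Ev=\{\hat M=M\}$. We keep these functions fixed and vary only the noise. Set $\epsilon=(\log P)^{-1/4}$, and choose $v$ at which
\begin{equation}\label{eq:objective}
\PP_v(\Ev)\prod_{k,t}\min(v_{k,t},P)^{\epsilon}
\end{equation}
is at least half of its supremum. The product lies between $1$ and $e^{K\epsilon N}$, so comparison with $v\equiv1$ shows that $\PP_v(\Ev)=e^{-o(N)}$. For the rest of this subsection, entropies are computed under $\QQ=\PP_v(\,\cdot\,|\Ev)$.

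The next lemma is the core of the converse. Its first part says that whatever relay $k$ cannot decode, at its own resolution, is paid for by channel randomness in its output.

\begin{lemma}\label{lem:key}
With this choice of $v$, for every $k$,
\begin{align}
H(X^{s_k}|R_k)&\le H(W_k|M,X,W_{-k})+o(N),\label{eq:key1}\\
H(X^{s_k}|R_k,W_{-k})&=o(N).\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Write $R,\mu,v_t$ for $R_k,\mu_k,v_{k,t}$. Put $U=X^{s_k}$ and $\Gamma=(M,X,W_{-k})$. Let $(S,V)$ be either $(\text{constant},W_k)$ or $(W_{-k},\hat M)$. In both cases $S$ is a function of $\Gamma$, $V$ is a function of $(R,S)$, and $\Ev$ is determined by $(\Gamma,V)$. We prove that
\begin{equation}\label{eq:goal}
H(U|R,S)\le H(V|\Gamma)+o(N).
\end{equation}
This gives both statements, since $\hat M=M$ under $\QQ$.

\emph{Step 1: reduction to a probability estimate.} Let $\mathcal U$ be the range of $U$. By \eqref{eq:count}, $\log|\mathcal U|\le CN$. Define
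\[
\zeta=\log\frac{p(R|S)\,\PP_v(V|\Gamma)}{\max\{\PP_v(U|S),\,1/|\mathcal U|\}}\ \le\ CN .
\]
The denominator sums to at most $2$ over $\mathcal U$. Also $-\EE_\QQ\log\PP_v(V|\Gamma)\le H(V|\Gamma)+\Delta$. With \eqref{eq:low}, these facts give
\[
\EE_\QQ\zeta\ge H(U|S)-h(R|S)-H(V|\Gamma)-o(N).
\]
By \eqref{eq:up} with $a=s_k$, we have $h(R|S)=I(U;R|S)+h(R|U,S)\le I(U;R|S)+o(N)$. So \eqref{eq:goal} follows from $\EE_\QQ\zeta\le o(N)$. As $\zeta\le CN$, it suffices to show that $\QQ(\zeta>\gamma N)\to0$ for each fixed $\gamma>0$.

Round $-\log p(R|S)$ and $-\log\PP_v(V|\Gamma)$ up to integers $\alpha$ and $\beta$. When $\zeta>0$, both lie in $[0,CN]$. Hence $\Ev\cap\{\zeta>\gamma N\}$ is covered by $O(N^2)$ events of the form
\[
\mathcal F=\Ev\cap\big\{p(R|S)\ge e^{-\alpha},\ \ \PP_v(V|\Gamma)\ge e^{-\beta},\ \ \PP_v(U|S)\le e^{2-\alpha-\beta-\gamma N}\big\}.
\]
We show that $\QQ(\mathcal F)=o(N^{-2})$, uniformly in $\alpha$ and $\beta$. From here on $\mathcal F$ is a fixed set of values of $(\Gamma,R)$, which we measure under other noise laws as well.

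\emph{Step 2: splitting the noise.} Let $\varphi_s$ be the $\CN(0,s)$ density. Put $\Lambda=P^\epsilon$ and $T=\{t:v_t\le P/\Lambda\}$. For $t\in T$ write $\varphi_{v_t}=\nu_t+\nu_t'$, where
\[
\nu_t=\sum_{l=0}^K(-1)^l\binom Kl\varphi_{(1+l\Lambda)v_t},\qquad
\nu_t'=-\sum_{l=1}^K(-1)^l\binom Kl\varphi_{(1+l\Lambda)v_t}.
\]
For $B\subseteq T$, let $\nu_t^B$ equal $\nu_t'$ on $B$, $\nu_t$ on $T\setminus B$, and $\varphi_{v_t}$ outside $T$. Let $\Theta_B$ be the signed measure of $\mathcal F$ when the noise of relay $k$ has density $\prod_t\nu_t^B$. This change does not affect the law of $\Gamma$, and $\PP_v(\mathcal F)=\sum_B\Theta_B$.

Suppose that $|B|>\epsilon n$. Then $\Theta_B$ is a linear combination of probabilities $\PP_{v'}(\mathcal F)$, with coefficients of total modulus at most $2^{Kn}$. Each $v'$ satisfies $v'\ge v$, and $v'_{k,t}\ge\Lambda v_{k,t}$ for $t\in B$. The product in \eqref{eq:objective} is therefore larger at $v'$ by a factor of at least $\Lambda^{\epsilon|B|}\ge e^{\epsilon^3N}$. Since $\mathcal F\subseteq\Ev$, the choice of $v$ gives
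\begin{equation}\label{eq:bigB}
|\Theta_B|\le2^{Kn+1}e^{-\epsilon^3N}\,\PP_v(\Ev).
\end{equation}

\emph{Step 3: almost orthogonality.} Suppose that $|B|\le\epsilon n$. Given $X=x$, the signed density of $R$ is $\Phi_x=\prod_t\pi v_t\,\nu_t^B(y_k[t]-g_k[t]x[t])$. For $g\sim\CN(0,I)$ and $x_1,x_2\in\mathbb C^K$,
\[
\EE_g\int\varphi_s(y-gx_1)\varphi_{s'}(y-gx_2)\,dy=\frac1{\pi(s+s'+\|x_1-x_2\|^2)} .
\]
Hence $\kappa(x,x'):=\int\Phi_x\Phi_{x'}\,d\mu$ is a product $\prod_t\kappa_t$ with $|\kappa_t|\le4^K$. For $t\in T\setminus B$, with $\eta=\|x[t]-x'[t]\|^2/v_t$,
\[
\kappa_t=\sum_{j=0}^{2K}\binom{2K}j\frac{(-1)^j}{2+\eta+j\Lambda}
=\frac{(2K)!\,\Lambda^{2K}}{\prod_{j=0}^{2K}(2+\eta+j\Lambda)}\le\frac{C\Lambda^{2K}}{(1+\eta)^{2K+1}} .
\]
In these slots the cubes of $U$ have side between $\sqrt{v_t}$ and $2\sqrt{v_t}$. So the supremum of $\kappa_t$ over $x'[t]$ in a cube, summed over all cubes in $\mathbb R^{2K}$, is at most $C\Lambda^{2K}$. For the other slots we use \eqref{eq:count}, noting that $4^{s_{k,t}}\le P$ on $B$ and $4^{s_{k,t}}\le\Lambda$ outside $T$. For every $x$ we obtain
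\begin{equation}\label{eq:schur}
\sum_{c\in\mathcal U}\ \sup_{x'\in c}|\kappa(x,x')|\le C^nP^{K\epsilon n}\Lambda^{3Kn}=e^{o(N)} .
\end{equation}

Condition on a value of $S$. The sets $\mathcal L_w=\{R:V=w,\ p(R|S)\ge e^{-\alpha}\}$ are disjoint, and $\sum_w\mu(\mathcal L_w)\le e^\alpha$. Let $\chi_w(\Gamma)$ be the indicator that the other three conditions defining $\mathcal F$ hold when $V=w$. Then $\sum_w\chi_w(\Gamma)\le e^\beta$. The conditional version of $\Theta_B$ is
\[
\Theta_B(S)=\sum_w\int_{\mathcal L_w}\EE[\chi_w(\Gamma)\Phi_X\,|\,S]\,d\mu ,
\]
where the expectation is under $\PP_v$. Let $\Gamma'$ be a conditionally independent copy of $\Gamma$, with corresponding $X'$ and $U'$. The Cauchy--Schwarz inequality and \eqref{eq:schur} give
\begin{align*}
\Theta_B(S)^2&\le e^\alpha\,\EE\Big[\sum_w\chi_w(\Gamma)\chi_w(\Gamma')\,\kappa(X,X')\,\Big|\,S\Big]\\
&\le e^{\alpha+\beta}\sup_x\EE\big[\mathbf 1\{\PP_v(U'|S)\le e^{2-\alpha-\beta-\gamma N}\}\,|\kappa(x,X')|\ \big|\ S\big]
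\ \le\ e^{-\gamma N+o(N)} .
\end{align*}
The bound is uniform in $S$ and $B$, so $|\Theta_B|\le e^{-\gamma N/2+o(N)}$.

Sum this bound and \eqref{eq:bigB} over the at most $2^n$ sets $B$, and divide by $\PP_v(\Ev)=e^{-o(N)}$. We get
\[
\QQ(\mathcal F)\le2^{(K+1)n+1}e^{-\epsilon^3N}+e^{-\gamma N/2+o(N)} .
\]
This is $o(N^{-2})$, because $\epsilon^3N=n(\log P)^{1/4}$ grows faster than $n+\log N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
In this proof all entropies are divided by $N$. The symbol $\lesssim$ denotes an inequality up to $o(1)$, uniformly in the patterns. Put $\rho_k=H(W_k|M,X,W_{-k})$ and
\[
\sigma(a)=H(X^a)-|a|,\qquad\tau(a)=|a|-H(X^a|W).
\]
Then $\sigma(a)+\tau(a)=I(X^a;W)$. Since the grids are nested, $\sigma$ is submodular: $\sigma(a\vee a')+\sigma(a\wedge a')\le\sigma(a)+\sigma(a')$. So is $-\tau$.

We have $H(X^{s_k}|X^a)\le I(X;R_k|X^a)+H(X^{s_k}|R_k)$. By \eqref{eq:info} and \eqref{eq:key1},
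\begin{equation}\label{eq:sig}
\sigma(s_k\vee a)-\sigma(a)\lesssim\rho_k .
\end{equation}
Next, $W_k$ is a function of $R_k$, so
\[
I(X,W_{-k};R_k|X^a)\ge I(X;W_k|X^a,W_1,\dots,W_{k-1})+I(X;R_k|X^a,W).
\]
By \eqref{eq:key2}, the last term is at least $H(X^{s_k}|X^a,W)-o(1)$. With \eqref{eq:info}, this gives
\begin{equation}\label{eq:tau}
\tau(s_k\vee a)-\tau(a)\gtrsim I(X;W_k|X^a,W_1,\dots,W_{k-1})\ge0 .
\end{equation}

Let $u$ be a pattern that minimizes $\sigma$. Sort the patterns $s_1\vee u,\dots,s_K\vee u$ in each coordinate to obtain $b_1\ge\dots\ge b_K$, and put $b_{K+1}=u$. The sorting can be done by finitely many replacements of a pair $(a,a')$ by $(a\vee a',a\wedge a')$. It therefore does not increase the sum of the values of a submodular function. Pass to a subsequence along which the following bounded quantities converge:
\[
\sigma_j=\lim[\sigma(b_j)-\sigma(u)]\ge0,\qquad\tau_j=\lim[\tau(b_j)-\tau(u)],\qquad\rho=\lim\sum_k\rho_k .
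\]
Write $\xi=\sigma_1$ and $\theta=\tau_1$. Sorting and \eqref{eq:sig} give $\sum_j\sigma_j\le\rho$. Joining $s_1,\dots,s_K$ to $b_j$ one at a time produces $b_1$, so \eqref{eq:tau} gives $\tau_j\le\theta$ for all $j$. In particular $\theta\ge\tau_{K+1}=0$. Also $\theta\le1$, since $\tau(b_1)-\tau(u)\le|b_1|-|u|$.

\begin{claim}\label{claim}
For every integer $m\ge1$, we have $\rho\ge2m\xi-m(m-1)\theta$.
\end{claim}

To prove the claim we may assume that $\xi>0$. Fix $2\le j\le K+1$, and sum \eqref{eq:tau} over $k$ with $a=b_j$. The mutual informations add up to $I(X;W|X^{b_j})$, which is at least $I(X^{b_1};W)-I(X^{b_j};W)$. Sorting the patterns $s_k\vee b_j$ yields $b_1,\dots,b_{j-1}$ followed by copies of $b_j$. Hence
\[
\sum_{l<j}(\tau_l-\tau_j)\ge(\xi+\theta)-(\sigma_j+\tau_j).
\]
In terms of $z_j=\xi-\sum_{l=2}^j\tau_l$, this reads
\[
\sigma_j\ge(j-1)z_{j-1}-(j-2)z_j .
\]
Since $\sigma_{K+1}=\tau_{K+1}=0$, the case $j=K+1$ gives $z_K\le0$. Let $J\ge2$ be the first index with $z_J\le0$. Adding $\sigma_1=z_1$ to the inequalities for $2\le j\le J$, we obtain
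\[
\rho\ge2\sum_{j<J}z_j-(J-2)z_J\ge2\sum_{j<J}z_j .
\]
Now $z_j\ge\xi-(j-1)\theta$. Moreover, $z_j>0$ for $j<J$, and $\xi-(j-1)\theta\le z_J\le0$ for $j\ge J$. Thus $\rho\ge2\sum_{j=1}^m(\xi-(j-1)\theta)$ for every $m$, which is Claim~\ref{claim}.

We next bound $E'$. Under $\QQ$ we have $W\in\mathcal W$, so
\[
E'\gtrsim H(W)=I(M,X;W)+H(W|M,X)\ge I(M,X;W)+\sum_k\rho_k .
\]
As $W$ determines $M$, we have $I(M,X;W)\ge H(M)\gtrsim r$. We also have $I(M,X;W)\ge I(X^{b_1};W)-I(X^u;W)\to\xi+\theta$. By Claim~\ref{claim},
\begin{equation}\label{eq:final}
E'\ge\max\{r,\ \xi+\theta\}+2m\xi-m(m-1)\theta\qquad(m\ge1).
\end{equation}
Put $E=1+\xi$. The three terms of $\Psi_r(E)$ arise as follows.
\begin{itemize}
\item Taking $m=1$ gives $E'\ge r+2(E-1)$.
\item Taking $m=1$ and $m=2$ gives $E'\ge3\xi+\theta$ and $E'\ge5\xi-\theta$. Their average is $E'\ge4(E-1)$.
\item For $m\ge2$, using $\theta\le1$ gives $E'\ge(2m+1)\xi-(m^2-m-1)=(2m+1)E-m(m+1)$.
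\end{itemize}
Hence $E'\ge\Psi_r(E)$.

It remains to describe layer $i$. We have $\sigma(u)\le\sigma(0)=o(1)$ by \eqref{eq:count}, so $H(X^{b_1})=\sigma(b_1)+|b_1|\lesssim\xi+1=E$. Since $b_1\ge s_k$ for all $k$, Lemma~\ref{lem:basic} gives $H(M|X^{b_1})=o(1)$. The added noise does not change the law of $(M,X)$, so $\QQ\le e^{o(N)}\PP$ on this pair. By Lemma~\ref{lem:convert}, layer $i$ is $E$-describable.
\end{proof}

\subsection{Achievability}\label{sec:ach}

\begin{lemma}\label{lem:ach}
If $r\ge1$ is rational and $\Psi_r^{D-1}(r)\le K$, then $\liminf_{P\to\infty} C_{sum}(P)/\log P\ge r$ for every regular fading process.
\end{lemma}

\begin{proof}
We first give a noiseless scheme. Call the channels \emph{generic} if, in every channel matrix used, all square submatrices are invertible and no two entries of a row sum to zero. This is an open condition. It holds almost surely, because regular fading has a density on every finite window.

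\emph{Rounds.} Index the nodes of each layer by $\mathbb Z_K$. A \emph{bundle} consists of $K$ complex symbols, one at each node of a layer. For $m\le K$, an \emph{$m$-round} sends $m$ bundles in $K$ slots. In slot $j\in\mathbb Z_K$, node $j+l$ sends its symbol from bundle $l$, for $0\le l<m$. Each of the receivers $j,\dots,j+m-1$ divides by its first coefficient, and keeps the received value and the other $m-1$ coefficients. The next layer then holds $m^2$ bundles, which determine the $m$ bundles sent.

We call the four bundles produced by a $2$-round a \emph{quartet}. A quartet can be refreshed in three rounds. Its two coefficient bundles are sent in $1$-rounds, which all receivers hear, and its two value bundles are sent in a $2$-round. Receivers $j$ and $j+1$ apply \eqref{eq:refresh} to slot $j$. For generic channels their two equations are again independent. The result is a quartet that determines the same two underlying bundles.

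\emph{Schedule.} Let $E_i=\Psi_r^i(r)$, so that $r=E_0\le\dots\le E_{D-1}\le K$. A batch of source symbols is given $\ell$ rounds on each hop. We count bundles, quartets and rounds in units of $\ell$, and choose $\ell$ to make all counts integers. We maintain the following property: layer $i$ holds $E_i$ bundles that determine the source symbols, and if $E_i\le2$, these include $(E_i-r)/2$ quartets. The sources start with $r$ bundles. Let $i\le D-2$ and $E=E_i$.

If $E\le2$, put $q=\frac12\min(E-r,\,2-E)$ and refresh $q$ quartets. Send the other $E-4q$ bundles using $E-1-q$ of the $2$-rounds and $2-E-2q$ of the $1$-rounds. These counts are nonnegative, and together with the $3q$ refresh rounds they sum to one. The next layer holds $E-1$ quartets and $2-E-2q$ other bundles. By \eqref{eq:cases} its load is
\[
4(E-1)+2-E-2q=\max\{r+2(E-1),\,4(E-1)\}=E_{i+1}.
\]
If the first term attains the maximum, then $E-1=(E_{i+1}-r)/2$, as required. Otherwise $E_{i+1}>2r\ge2$, and no quartets are required.

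If $E>2$, let $m=\lfloor E\rfloor$. Use $m+1-E$ of the $m$-rounds and $E-m$ of the $(m+1)$-rounds. The next load is $f(E)=E_{i+1}$.

On the last hop each node holds $E_{D-1}\ell\le K\ell$ symbols and has $K\ell$ slots. All nodes transmit together, and the destination inverts $G_{D-1}[t]$. It then recovers the source symbols by solving the linear systems above in reverse order.

\emph{Noise.} Let each layer work one block of $K\ell$ slots behind the previous one, so that the relays are causal. Fix a small $\delta>0$. Call a batch \emph{good} if its channels lie in a fixed compact set of generic values and its noise samples lie in a fixed bounded set. Choose these sets so that a batch is bad with probability at most $\delta/(K\ell)$. The fading and the noise are jointly ergodic, and a batch starts every $K\ell$ slots. The ergodic theorem, applied to all time shifts, shows that the upper limit of the fraction of bad batches is almost surely at most $\delta$.

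Take the source symbols in the unit disc. In good batches, all noiseless symbols have modulus at most $A-1$ for some constant $A$. Each node transmits $\sqrt P/A$ times its symbol, or zero if the modulus of the symbol exceeds $A$, and the receivers undo this scaling. The power constraint then holds. In good batches every operation is a rational function whose denominator, at the noiseless values, is bounded away from zero. So for large $P$ the destination recovers each source symbol of a good batch to within $C/\sqrt P$, where $C$ does not depend on $P$.

Draw the source symbols from a grid of spacing $3C/\sqrt P$, which has at least a constant times $P$ points in the disc. Good batches are then decoded exactly. Each source protects its sequence of batches with a Gilbert--Varshamov code of relative distance $3\delta$. The error probability tends to zero, and the sum-rate is at least $(1-3\delta)r\log P-O(1)$. Finally let $\delta\to0$.
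\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Lemma~\ref{lem:ach} shows that $\liminf C_{sum}(P)/\log P\ge d(K,D)$.

For the converse, take $r$ as in Section~\ref{sec:upper}. Apply Lemma~\ref{lem:basic} to the last hop, with $v\equiv1$, $a\equiv L$, and $\Ev$ the event of correct decoding. It gives $H(M|X^a)=o(N)$, while $H(X^a)\le KN+o(N)$ by \eqref{eq:count}. By Lemma~\ref{lem:convert}, layer $D-1$ is $K$-describable. After $D-1$ applications of Lemma~\ref{lem:step}, layer $0$ is $E$-describable along a subsequence, with $\Psi_r^{D-1}(E)\le K$. A decoder restricted to $\mathcal W$ is correct with probability at most $|\mathcal W|e^{-rN}$, so $E\ge r$. Hence $\Psi_r^{D-1}(r)\le K$, that is, $r\le d(K,D)$. This establishes the limit.

For the explicit statements, write $r=1+\delta$ and $E_i=\Psi_r^i(r)$. The first term in \eqref{eq:psi} gives
\begin{equation}\label{eq:lin}
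E_i\ge1+(2^{i+1}-1)\delta .
\end{equation}
If $\delta=1/(2^D-1)$, then inductively $2(E_i-1)\le1\le r$ for $i\le D-2$, so that term attains the maximum at each step. Then \eqref{eq:lin} is an equality and $E_{D-1}=2$. This gives $d(2,D)=2^D/(2^D-1)$.

Next we show by induction that $E_i\ge r^{2^i}$ for every $r\ge1$. If $E_i\ge2$, then $E_{i+1}\ge E_i^2$. Otherwise put $j=2^{i+1}$. By \eqref{eq:lin} we have $\delta\le1/(j-1)$, and it is enough to show that $(1+\delta)^j\le1+(2j-1)\delta$. By convexity we need only check $\delta=1/(j-1)$, where the right side equals $3+\delta$. For $j=2$ both sides are $4$. For $j=4$ they are $256/81$ and $10/3$. For $j\ge8$ the left side is at most $e(1+\delta)\le3+\delta$. Hence $d(K,D)\le K^{2^{1-D}}$. If $r$ is an integer, then $E_{i+1}=E_i^2$ for all $i$ by \eqref{eq:cases}, which gives the case of equality. \hfill$\square$

\paragraph*{Remark.}
Suppose that the destination is given the channel matrices of the last $j$ hops, where $1\le j\le D$. Then the network has exactly $d(K,D-j+1)$ degrees of freedom. For achievability, the last $j-1$ relay layers amplify and forward, so that the last $j$ hops act as one known invertible matrix. For the converse, make the reductions of Section~\ref{sec:upper}, and fix the fading and noise of the last $j-1$ hops at their most favorable values. The decoder becomes a function of the observations of layer $D-j+1$, and the proof applies as before. The case $j=D$ recovers the $K$ degrees of freedom of \cite{KO}.

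\section{Concluding Remarks}

We have found the sum degrees of freedom of the layered network of \cite{KO}, at every width and depth, under regular fading and local channel knowledge. When the destination knows all channels, depth costs at most an additive term logarithmic in $D$. When channel state must travel through the network, depth reduces the multiplexing gain itself from $K$ towards one. No relaying strategy slows this decay more than forwarding and refreshing equations does.

Theorem~\ref{thm:main} concerns the limit $P\to\infty$ with the network and the fading law fixed. It does not say how large $P$ must be for the loss to appear when the fading is slow. Some assumption such as regularity is also necessary. If the channels are constant over blocks of $T_c$ slots, then amplifying and forwarding $m\le K$ streams together with $m$ pilots gives $m(1-m/T_c)$ degrees of freedom at every depth. We leave open the exact dependence on depth under block fading.

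\end{document}
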